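\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Nb}{\bar N}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{Self-stabilizing learning in congested environments with order-optimal memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How much time, memory and coordination does a crowd need to learn a near-optimal allocation? We consider $N$ agents that time-share $M$ resources, value them differently, and see only their own noisy rewards. We construct a finite automaton, the same for every agent, that works from arbitrary initial states and needs no common clock apart from the slot boundaries. It assumes a known bound $\Nb\ge N$ and one designated resource that every agent values at least at a known level $u>0$. For fixed $M$, $u$, noise level and accuracy $\eps$, it uses $O(\log\log\Nb)$ bits, and its regret is at most $\eps T+O(\Nb\log^3\Nb)$ at every horizon $T$. For Gaussian noise and small $\eps$ we prove nearly matching lower bounds. The additive term must be $\Omega(\Nb)$, and any such automaton with a polynomial additive term needs $\Omega(\log\log\Nb)$ bits. With a bounded number of states, on one explicit instance and from suitable initial states, a large crowd does no better than a random allocation over any polynomial horizon.

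keywords: Distributed learning, congestion games, finite memory, self-stabilization.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider a crowd of $N$ agents and a small number $M$ of resources. In each time slot every agent picks a resource, and each resource is divided equally among the agents that picked it. An agent observes its share of its own unknown valuation, corrupted by noise, and nothing else. The common goal is to maximize the sum of the utilities.

Boyarski, Leshem and Krishnamurthy \cite{blk} proved that regret $O(\log^{3+\delta}T)$ is attainable in this model. Their result concerns long horizons, and it leaves open whether a \emph{large} population can learn. The analysis estimates a reward to relative precision $2^{-N-4}$, and the agents experiment with a probability that is exponentially small in $N$. The agents must also start together and count the same ever-growing epochs.

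This paper determines, up to logarithmic factors in time and a constant factor in memory, how the cost of near-optimal learning grows with the population. Assume that a bound $\Nb\ge N$ is known and that every agent values resource~1 at least at a known level $u>0$. Fix $M$, $u$, the noise level and an accuracy $\eps>0$.
\begin{enumerate}
\item \emph{Near-linear time and $O(\log\log\Nb)$ bits suffice.} There is a finite automaton of this size such that, when all agents run it from arbitrary initial states, the regret is at most $\eps T+O(\Nb\log^3\Nb)$. The number of bits and the additive term depend polynomially on the fixed parameters (Theorem~\ref{thm:main}).
\item \emph{Much less does not suffice.} For Gaussian noise and $\eps<(1-u)/4$, such a guarantee requires an additive term $\Omega(\Nb)$. If the additive term is polynomial in $\Nb$, it also requires $\frac12\log_2\log\Nb-O(1)$ bits (Corollary~\ref{cor:tight}).
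\end{enumerate}
Our agents are thus far too small to store an identity, to count the population, or to represent the share $1/N$ of a crowded resource. The term $\eps T$ cannot be removed for a finite automaton under Gaussian noise. Our guarantee is therefore weaker than that of \cite{blk} when $T\to\infty$ with $N$ fixed.

The motivation for arbitrary initial states is that devices sharing channels or servers arrive, leave and restart without notice. A system that recovers from every state is called self-stabilizing \cite{dijkstra}, and it handles all of these events at once. Congestion makes recovery hard. An agent learns very little on a crowded resource, so almost everybody has to leave a resource before anybody can use it as a signal. Yet the agents need a signal to agree on when to leave. Our algorithm breaks this circle by letting agents wait for silence, with a test for silence that requires no stored valuation. Our lower bound shows that smaller automata can remain trapped in it.

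The negotiation in \cite{blk} descends from the dynamics of Marden, Young and Pao \cite{myp}, which were brought to multi-player bandits in \cite{got}. Those dynamics need no clock, but they use exact payoffs and exponentially rare experiments. Magesh and Veeravalli \cite{mv} obtain regret $O(\log^{1+\delta}T)$ with load-dependent rewards that vanish above a maximal load, using unique identities and common epochs. Deliberate collisions serve as signals in \cite{sic,hct}; see \cite{survey} for a survey. Randomly activated players with limited communication are studied in \cite{rbp}, and the synchronization of two players in \cite{zmcy}. We know of no earlier polynomial recovery time, and no memory lower bound, for the model of \cite{blk}.

Several of our ingredients come from distributed computing. The algorithm emulates a beeping network \cite{ck}, whose state complexity and clock synchronization are studied in \cite{gn,fks}. Those works are given a reliable channel, whereas here the crowd has to create one. Counting random ticks to save memory goes back to \cite{morris}, and election by coin flipping is classical \cite{prodinger}. Our description of allocations uses entropic regularization \cite{cuturi}. The memory lower bound builds on the finite-memory testing theory of Hellman and Cover \cite{hc}. It is similar in spirit to space lower bounds for population protocols \cite{aaegr}.

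Section~\ref{sec:model} defines the model and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:regret} bounds its regret, and Section~\ref{sec:lower} proves the lower bounds. The concentration estimates are in the appendix.

\section{Sharing Congested Resources with Finite Memory}
\label{sec:model}
There are $N$ agents and $M\ge2$ resources with common labels. Agent $n$ has an unknown valuation $U_{n,m}\in[0,1]$ for resource $m$. In slot $t=1,2,\dots$ it chooses a resource $m_n^t$ and observes the reward
\begin{equation}
r_n^t=\frac{U_{n,m_n^t}}{\ell_n^t}+\nu_n^t,\qquad \ell_n^t\triangleq|\{k:m_k^t=m_n^t\}|.
\end{equation}
The first term is the agent's \emph{utility}, and $\ell_n^t$ is its \emph{load}. The noise is i.i.d.\ over slots and agents, with mean zero and variance at most $b$, where $b>0$. This includes the sub-Gaussian noise of \cite{blk}.

The welfare $W(\mathbf m)\in[0,M]$ of an allocation $\mathbf m$ is the sum of the utilities. Equivalently, it is the sum, over the occupied resources, of the average valuation of their users. With $W^*\triangleq\max_{\mathbf m}W(\mathbf m)$, the regret is
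\begin{equation}
R(T)\triangleq TW^*-\E\sum_{t=1}^TW(\mathbf m^t).
\end{equation}

A \emph{rule} consists of a finite set $Q$ of $S$ states, a map from states to resources, and a Markov kernel that draws the next state from the current state and the current reward. Its memory is $\log_2S$ bits. All agents follow the same rule with independent randomness. A rule has no access to $t$ or to the index of the agent. As in \cite{hc}, its transition probabilities may be arbitrary real numbers and are not counted as memory. The initial states are arbitrary and may differ among agents.

The algorithm is given $M$, $b$, an accuracy $\eps\in(0,1)$, and numbers $\Nb\ge4$ and $u\in(0,1)$ such that
\begin{equation}
\label{eq:assume}
N\le\Nb\qquad\text{and}\qquad U_{n,1}\ge u\quad\text{for all }n.
\end{equation}
An upper bound on $N$ is also an input in \cite{blk}. The second condition ensures that every agent can sense congestion on resource~1. We write $\kappa\triangleq M(1+b)/(\eps u)$.

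\section{Learning a near-optimal allocation without a clock}
\label{sec:alg}
How can agents agree on when to vacate a resource? In the \emph{Wait for Silence (WFS)} algorithm each agent repeats a cycle, timed by its own random clock.
\begin{enumerate}
\item It \emph{waits} until resource 1 has been silent for a long time, and then \emph{pauses} so that the others can notice the same silence.
\item It \emph{estimates} its valuations and \emph{negotiates} an allocation.
\item It \emph{exploits} this allocation.
\end{enumerate}
During the last two steps the agent is \emph{active}. An active agent periodically disturbs resource~1, which holds back the waiting agents. When the last active agent finishes, all are released together.

We use the following parameters. Let $\delta$ be the largest power of two not exceeding $\eps u/(40M^2)$, let $C_0$ be a sufficiently large absolute constant, and set
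\begin{equation}
\label{eq:par}
\begin{aligned}
&d=1+\log_2(1/\delta), && K=\delta^{-6}, && \Lambda=\lceil\log_2((M+1)K\Nb^2/\delta)\rceil,\\
&\eta=\min\{\delta/8,\,2^{-15}u^4\}, && z=1+\lceil b/\eta\rceil, && p=1/\lceil100z^2\Nb/\eta\rceil,\\
&F=\lceil28M/\eps\rceil, && D=40G, && G=F+M+(M+1)K\big((M+1)d+\Lambda+1\big),\\
&A=15(FG+1), && J=FA, && B=\lceil C_0(J+z^4/\eta^2)\ln(\Nb Jz/\eta)\rceil.
\end{aligned}
\end{equation}
Note that $G\ge F\ge56$ and $A\ge21D$.

{\bf Probes and blocks:}
For each slot $t$ an agent draws a fair bit $\zeta^t$ and, independently, \emph{ticks} with probability $p$. Its current \emph{mode} specifies a probe resource and a default behavior. A tick at $t$ triggers a \emph{probe}, in which the agent uses its probe resource in slots $t$ and $t+1$. In all other slots it follows its default behavior, which is one of the following:
\begin{itemize}
\item it stays on a given \emph{home} resource;
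\item it \emph{blinks}: it uses resource 1 in slot $t$ if $\zeta^{t-1}=\zeta^t=1$, and resource 2 otherwise.
\end{itemize}
Unless stated otherwise, the home is resource 2 and the probe resource is resource 1.

Each reward $r^t$ is clipped to $[-z,z]$ and rounded at random, without bias, to a neighboring integer $\tilde r^t$. A \emph{block} consists of $B$ consecutive probes of the agent. At its end the agent has computed
\begin{equation}
X=\frac1B\sum_t\tilde r^t,\qquad Y=\frac1B\sum_t\tilde r^t\,\tilde r^{t+1},
\end{equation}
where $t$ ranges over the ticks of the block. Modes change only at the ends of blocks. The block is \emph{quiet} if
\begin{equation}
\label{eq:quiet}
X\ge 3u/4\qquad\text{and}\qquad Y\le X^2+14\eta .
\end{equation}
The first condition detects a crowd. The second detects even a single blinking agent, because blinking correlates consecutive rewards and noise does not.

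{\bf Waiting and Pause Phases:}
A waiting agent counts consecutive quiet blocks. The count is set to zero when the agent begins to wait and after every block that is not quiet. When the count reaches $D$, we say that the agent \emph{starts}. It then pauses for $D$ blocks, ignoring its observations, and becomes active.

The active part has $A$ blocks, grouped into \emph{rounds} $0,1,\dots,FG$ of $15$ blocks each. Only the statistics of the eighth, or \emph{middle}, block of a round are used. Rounds $0,G,2G,\dots,FG$ are \emph{heartbeats}, in which the agent blinks. Estimation and negotiation take place between the first two heartbeats, and any rounds left over there are unused.

{\bf Estimation Phase:}
In round $m=1,\dots,M$ the probe resource is $m$. The home is resource 2 if $m=1$ and resource 1 otherwise. The agent stores the point $v_{n,m}$ of $\{0,\delta,\dots,1\}$ nearest to $X$, which takes $d$ bits. Let $v_n=(v_{n,1},\dots,v_{n,M})$.

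{\bf Negotiation Phase:}
In each round an agent either \emph{beeps}, by making resource 1 its home, or \emph{listens}. A listener decides that somebody beeped if $X<v_{n,1}-u/4$.

The phase is a sequence of \emph{elections}. In an election each candidate has a key made of a $d$-bit priority followed by $\Lambda$ fair bits, which are generated one at a time and not stored. In the $j$th round the remaining candidates whose $j$th bit is 1 beep. If there is a beep, those whose bit is 0 withdraw. The winner then beeps once to show that it exists, and transmits its vector $v_n$ in $Md$ rounds. Everybody records the result.

First, for each resource $m$, there are $K$ elections with priority $v_{n,m}$ among the agents that have not yet won. The winners are called \emph{delegates}, and each remembers which election it won. Then there are $K$ elections among all agents with equal priorities. Let $\hat\mu$ be the empirical distribution of the vectors announced in these last $K$ elections.

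If some election for a delegate had no winner, then every agent is a delegate and the matrix $v$ is known to all. The agents adopt an allocation that is optimal for $v$.

Otherwise they choose a \emph{plan}. A plan consists of a nonempty set $H$ of resources, distinct delegates $\iota(m)$ for the resources $m\notin H$, and numbers $a_m,c_m\in\delta\mathbb Z\cap[-2\delta^{-2},2\delta^{-2}]$ for $m\in H$. Delegate $\iota(m)$ takes resource $m$. Every other agent $n$ draws one resource $m\in H$ with probability
\begin{equation}
\label{eq:soft}
\sigma_m(v_n)=\frac{\exp(a_mv_{n,m}+c_m)}{\sum_{k\in H}\exp(a_kv_{n,k}+c_k)}.
\end{equation}
For a distribution $\mu$ of vectors $w$, put $x_m(\mu)=\E_\mu[\sigma_m(w)]$ and $y_m(\mu)=\E_\mu[\sigma_m(w)w_m]$. The score of the plan is
\begin{equation}
\label{eq:score}
V(\mu)=\sum_{m\in H}\frac{y_m(\mu)}{x_m(\mu)}+\sum_{m\notin H}v_{\iota(m),m}.
\end{equation}
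The agents adopt a plan that maximizes $V(\hat\mu)$ subject to $x_m(\hat\mu)\ge\delta/2$ for all $m\in H$. Plans with $|H|=1$ are always feasible. All ties are broken in a fixed way. The size of this search is exponential in $M$ but independent of $\Nb$.

{\bf Exploitation Phase:}
In the $F-1$ remaining stretches between heartbeats, the resource obtained in the negotiation is both the home and the probe resource.

Accumulators saturate instead of overflowing, and an agent whose records are inconsistent exploits resource 2. The rule is thus defined in every state. It is summarized in Algorithm~\ref{alg:wfs}.

\begin{algorithm}[ht]
\caption{Wait for Silence, for one agent. Execution may begin at any point, with any register contents.}
\label{alg:wfs}
\begin{algorithmic}[1]
\STATE Input: $\Nb,M,\eps,u,b$
\LOOP
\STATE \textbf{Waiting Phase:} wait for $D$ consecutive blocks that satisfy \eqref{eq:quiet}.
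\STATE \textbf{Pause Phase:} clear all records and let $D$ blocks pass.
\STATE Blink for one round.
\STATE \textbf{Estimation Phase:} measure $v_{n,1},\dots,v_{n,M}$.
\STATE \textbf{Negotiation Phase:} hold $(M+1)K$ elections and select a resource.
\STATE Blink in round $G$.
\FOR{$i=2$ \TO $F$}
\STATE \textbf{Exploitation Phase:} use the selected resource for $G-1$ rounds.
\STATE Blink for one round.
\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Regret analysis of the WFS algorithm}
\label{sec:regret}
We first deduce the main theorem from three lemmas, which concern sensing, synchronization and negotiation, and then prove the lemmas. Time is measured in \emph{units} of $B/p$ slots, the mean length of a block. The \emph{window} is the first $J$ units, that is, the first $T_0\triangleq JB/p$ slots.

\begin{theorem}
\label{thm:main}
WFS is a rule with $O(\log\log\Nb)+\poly(\kappa)$ bits of memory. Under assumption \eqref{eq:assume}, for all initial states and all $T$,
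\begin{equation}
R(T)\le\eps T+MT_0,\qquad\text{where}\quad T_0\le\poly(\kappa)\,\Nb\log^3\Nb .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:par}, $J\le\poly(\kappa)\log\Nb$, $B\le\poly(\kappa)\log^2\Nb$ and $1/p\le\poly(\kappa)\Nb$. This bounds $T_0$. An agent stores $\poly(\kappa)$ bits of estimates and election records. It also stores a constant number of flags, counters and accumulators, each with $O(z^2BJ)$ values. This bounds the memory.

It suffices to show that $R(T_0)\le\eps T_0$ for all initial states. Indeed, we can then apply this bound to consecutive windows by the Markov property, and charge $M$ for each remaining slot.

Let $\mathcal E$ be the event of Lemma~\ref{lem:sense}. On $\mathcal E$, Lemma~\ref{lem:sync} divides the window into an initial part of at most $3A$ units, at most $F$ synchronized cycles, and a final part of at most $2A$ units. In each cycle, the time during which not all agents exploit is at most
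\[
A+2D+2-(F-1)(15G-20)\le115G\le8A/F .
\]
So all agents exploit together except during $13A=13J/F$ units. These units and the complement of $\mathcal E$ contribute at most $14MT_0/F\le\eps T_0/2$ to the regret.

In a synchronized cycle, all agents are in the same round throughout any agent's middle block. Lemma~\ref{lem:sense}(b) then gives $|v_{n,m}-U_{n,m}|\le4\eta+\delta/2\le\delta$. In a negotiation round, parts (b) and (c) of that lemma show that a listener sees $X\ge v_{n,1}-2\delta$ if nobody beeps, and $X\le v_{n,1}-u/2+2\delta$ otherwise. Since $2\delta<u/4$, every round is decoded correctly.

To apply Lemma~\ref{lem:neg} without conditioning on $\mathcal E$, let each agent read the randomness for its negotiations from a separate i.i.d.\ tape. Consider the successive moments at which it becomes true that every agent is in round $M$ and past its middle block. These are stopping times. On $\mathcal E$ each synchronized cycle contains one, and they are at least $A$ units apart, so the window contains at most $F+1$.

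At each of the first $F+1$ such times, define the \emph{ideal allocation} as the result of an error-free negotiation on the stored matrix $v$ and the unread parts of the tapes. The unread parts are independent of the past. By Lemma~\ref{lem:neg}, the ideal allocation has expected loss at most $16M^2\delta$ with respect to $v$. On $\mathcal E$, each synchronized cycle exploits its ideal allocation, for at most $A$ units, and replacing $v$ by $U$ adds at most $2M\delta$ to the loss. Exploitation therefore contributes at most
\[
17M^2\delta\,(F+1)\frac{A}{J}\,T_0\le\eps T_0/2. \qedhere
\]
\end{proof}

Since the initial states are arbitrary, the theorem can be applied afresh after any disturbance. Suppose that, at $\Gamma$ times fixed in advance and unknown to the agents, valuations change, agents arrive or leave, or memories are corrupted, and that \eqref{eq:assume} always holds. Then the regret against the changing optimum is at most $\eps T+(\Gamma+1)MT_0$.

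The first block of an agent may have corrupted registers. We call all its later blocks \emph{complete}. The next lemma is proved in the appendix.

\begin{lemma}
\label{lem:sense}
There is an event $\mathcal E$ of probability at least $1-1/F$ on which the following holds within the window, for every agent $n$.
\begin{enumerate}
\item[(a)] Any $j$ consecutive complete blocks last between $j-\frac14$ and $j+\frac14$ units. From any moment, the next $j$ block ends occur within $j+\frac14$ units. In particular, every interval of 3 units contains a complete block.
\end{enumerate}
Moreover, for every complete block of $n$, with probe resource $m$:
\begin{enumerate}
\item[(b)] If no other agent blinks or has home $m$ during the block, then $|X-U_{n,m}|\le4\eta$. If also $m=1$, the block is quiet.
\item[(c)] If another agent has home $m$ throughout the block, then $X\le U_{n,m}/2+4\eta$.
\item[(d)] If $m=1$ and another agent blinks throughout the block, the block is not quiet.
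\end{enumerate}
\end{lemma}

A \emph{release time} is a time $e\ge2D$ at which some agent ends its active part and immediately after which all agents are waiting.

\begin{lemma}
\label{lem:sync}
On $\mathcal E$ there is a release time $e\le3A$. Every release time $e\le J-2A$ is followed by a release time $e'\in[e+A,\,e+A+2D+2]$, and $[e,e']$ is a \emph{synchronized cycle} in the following sense. Every agent starts exactly once, each middle block lies within the corresponding round of every agent, and all agents exploit together for at least $(F-1)(15G-20)$ units.
\end{lemma}

\begin{proof}
An initial value of the waiting counter is either reset or used up by time $D+\frac14$. Hence a start at a time $s\ge D+1$ is preceded by $D$ consecutive complete quiet blocks.

\emph{Step 1: if an agent starts at $s\ge D+1$, nobody is active at $s-D/2$.}
Suppose that agent $k$ is active at that time. Its active part ends with a heartbeat, so it has a heartbeat inside $[s-D/2-16,\;s-D/2+15G+1]$. Since $D/2=20G$, this interval lies within the $D$ quiet blocks of the starting agent. By Lemma~\ref{lem:sense}(a) the heartbeat contains one of those blocks, contradicting Lemma~\ref{lem:sense}(d).

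\emph{Step 2: the first release time.}
Some agent starts at a time $s\in[D+1,A+3D+4]$. Otherwise all agents would be waiting from time $A+2D+2$ on. Their subsequent blocks would be quiet, and they would start within $D+2$ further units.

This agent is active throughout $[s+D+1,\,s+D+A-1]$. Let $e$ be the first time after $s+D+1$ at which nobody is active, and put $s_1=s+3D/2+1$. By Step~1 nobody starts during $[s_1,e+D/2)$. An agent that is pausing or active at time $s_1$ has left the Pause Phase by time $s_1+D+1\le e$, and it has ended its active part by time $s_1+D+A+1$. Therefore
\[
e\le s_1+D+A+1\le2A+\tfrac{11}2D+6\le3A ,
\]
and at time $e$ nobody is pausing or active. So $e$ is a release time.

\emph{Step 3: from one release time to the next.}
Let $e\le J-2A$ be a release time, and let $s_n$ be the next start of agent $n$. The agent that finishes at $e$ blinks throughout $[e-3,e]$. By Lemma~\ref{lem:sense}(a) and (d), the $D$ quiet blocks that precede $s_n$ must begin after $e-3$. Thus $s_n\ge e+D-\frac{13}4$.

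In view of the Pause Phase, nobody is active during $(e,e+D+2]$. All complete blocks in this interval are then quiet, so $s_n\le e+D+\frac54$. The starts therefore differ by at most $\frac92$.

The $j$th block after $s_n$ ends within $\frac14$ of $s_n+j$. For a round consisting of blocks $j+1,\dots,j+15$, the middle block of agent $n$ lies in
\[
[s_n+j+\tfrac{27}4,\;s_n+j+\tfrac{33}4]\subset[s_k+j+\tfrac14,\;s_k+j+\tfrac{59}4],
\]
and hence within the same round of any agent $k$. Likewise, each exploitation stretch of $15(G-1)$ blocks is common to all agents for at least $15(G-1)-5$ units.

Finally, the active parts end within 5 units of one another, at times in $[e+A,\,e+A+2D+2]$. A new start requires $D$ more blocks, so the last of these ends is a release time.
\end{proof}

Let $W_v$ denote the welfare computed with valuations $v$, and let $W_v^*$ be its maximum. Let $\mu$ be the empirical distribution of $v_1,\dots,v_N$.

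\begin{lemma}
\label{lem:neg}
For every matrix $v$ with entries in $\{0,\delta,\dots,1\}$, a negotiation in which all rounds are decoded correctly produces an allocation $\mathbf m$ with $\E[W_v^*-W_v(\mathbf m)]\le16M^2\delta$.
\end{lemma}

\begin{proof}
Extend each key by infinitely many fair bits. This changes the outcome of some election with probability at most $(M+1)K\Nb^22^{-\Lambda}\le\delta$. We analyze the extended elections. In these, a winner is unique and has the highest priority among the candidates, and $\hat\mu$ is formed from $K$ independent samples of $\mu$. If $N<MK$, the allocation is optimal for $v$. Assume that $N\ge MK$.

There are at most $(1+25\delta^{-6})^M\le\delta^{-8M}$ choices of $(H,a,c)$. By Hoeffding's inequality, all the numbers $x_m(\hat\mu)$ and $y_m(\hat\mu)$ are within $\delta^2$ of $x_m(\mu)$ and $y_m(\mu)$, except with probability
\[
4M\delta^{-8M}\exp(-2K\delta^4)\le\delta .
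\]
We shall use that, for $x,x'>0$ and $0\le y'\le x'$,
\begin{equation}
\label{eq:ratio}
\Big|\frac yx-\frac{y'}{x'}\Big|\le\frac{|y-y'|+|x-x'|}{x}.
\end{equation}
The plan of Lemma~\ref{lem:plan} has $x_m(\hat\mu)\ge3\delta/4-\delta^2\ge\delta/2$, so it is feasible. By \eqref{eq:ratio}, its scores under $\hat\mu$ and $\mu$ differ by at most $4M\delta$. Hence the adopted plan has $V(\hat\mu)\ge W_v^*-6M^2\delta-4M\delta$.

For $m\in H$, let $Nx'_m$ be the realized load of resource $m$, and let $Ny'_m$ be the sum of $v_{n,m}$ over its users. The agents draw from \eqref{eq:soft} independently, apart from at most $M\le\delta^2N$ delegates. By Hoeffding's inequality, $x'_m$ and $y'_m$ are within $2\delta^2$ of $x_m(\mu)$ and $y_m(\mu)$ for all $m\in H$, except with probability $4M\exp(-2N\delta^4)\le\delta$. They are then within $3\delta^2$ of $x_m(\hat\mu)$ and $y_m(\hat\mu)$, and \eqref{eq:ratio} gives $W_v(\mathbf m)\ge V(\hat\mu)-12M\delta$.

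The three exceptional events cost at most $3M\delta$ in expectation. The total is $6M^2\delta+19M\delta\le16M^2\delta$.
\end{proof}

\begin{lemma}
\label{lem:plan}
Suppose that $N\ge MK$ and that each election has a unique winner of highest priority. Then some plan satisfies $V(\mu)\ge W_v^*-6M^2\delta$ and $x_m(\mu)\ge3\delta/4$ for all $m\in H$.
\end{lemma}

\begin{proof}
Take an allocation that is optimal for $v$, and let $H$ be the set of resources with at least $\delta N$ users. It contains the most loaded resource, which has at least $N/M$ users.

For each occupied $m\notin H$, select its user with the largest $v_{n,m}$. This value is at least the average on $m$. If that user is not a delegate, replace it by an unused delegate elected for $m$. One exists because $K\ge M$, and its value for $m$ is at least as large. Give unused delegates to the empty resources. This defines $\iota$ without any loss on the resources outside $H$.

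Next, move all the original users of the resources outside $H$, at most $M\delta N$ agents, to the most loaded resource. Its average falls by at most $M^2\delta$. We obtain an assignment of all $N$ agents to $H$ with loads $\xi_mN$, where $\xi_m\ge\delta$. Among the row-stochastic $N\times|H|$ matrices $\sigma$ with column sums $\xi_mN$, maximize
\[
\frac1N\sum_{n,m}\sigma_{n,m}\frac{v_{n,m}}{\xi_m}-\frac\delta N\sum_{n,m}\sigma_{n,m}\ln\sigma_{n,m}.
\]
The first term is the sum of the resource averages, and the entropy term lies in $[0,\delta\ln M]$. Hence the first term at the maximizer is at most $\delta\ln M$ below its value at our assignment.

The positive matrix $\sigma_{n,m}=\xi_m$ is feasible, and $-x\ln x$ has infinite slope at zero, so the maximizer is positive. The Lagrange conditions show that it has the form \eqref{eq:soft}, with $a_m=1/(\delta\xi_m)\le\delta^{-2}$ and real numbers $c_m$. Normalize these so that $\max_mc_m=0$. Then $\delta\le\xi_m\le\exp(\delta^{-2}+c_m)$, so $c_m\ge-2\delta^{-2}$.

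Round $a_m$ and $c_m$ toward zero to multiples of $\delta$. Each probability in \eqref{eq:soft} changes by a factor between $e^{-4\delta}$ and $e^{4\delta}$. Thus $x_m(\mu)\ge\delta e^{-4\delta}\ge3\delta/4$, and each ratio in \eqref{eq:score} falls by at most $8\delta$. The total loss is at most $M^2\delta+\delta\ln M+8M\delta\le6M^2\delta$.
\end{proof}

\section{Lower bounds on memory and time}
\label{sec:lower}
Could smaller or faster agents do as well? In this section $M\ge2$, $u\in(0,1)$ and $b>0$ are fixed, the noise is Gaussian with variance $b$, and $o(1)$ refers to $N\to\infty$. The memory bound uses a single instance:
\begin{equation}
\label{eq:inst}
U_{m,m}=1\quad(1\le m\le M),\qquad U_{n,m}=u\quad(n\ne m).
\end{equation}
Here $W^*\ge Mu+(M-1)(1-u)$, while a uniformly random allocation has expected welfare $Mu+o(1)$. The rule may depend on $N$ and $T$ in any way.

\begin{theorem}
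\label{thm:mem}
There is $c>0$, depending only on $b$, such that the following holds on the instance \eqref{eq:inst}, for every rule with $S$ states and every horizon $T$.
\begin{enumerate}
\item[(a)] If $S\le c\ln N/\sqrt{\ln(NT)}$, then $R(T)\ge(1-u-o(1))T$ for some initial states.
\item[(b)] If $2^S\le c\ln N/\sqrt{\ln(NT)}$, then for some initial states the expected average welfare over $T$ slots is at most $Mu+o(1)$.
\end{enumerate}
\end{theorem}

The proof examines what the rule does on pure noise. If it then avoids some resource, it also avoids that resource under real rewards. If it uses every resource, the crowd keeps all utilities so small that it continues to see almost pure noise.

\begin{proof}
Let $\chi_m^t$ be the inverse load of resource $m$ if agent $m$ uses it in slot $t$, and zero otherwise. Let $\bar\chi_m=\frac1T\sum_t\E\chi_m^t$. The expected average welfare is at most $Mu+(1-u)\sum_m\bar\chi_m$. We must show that $\sum_m\bar\chi_m\le M-2+o(1)$ in case (a), and that this sum is $o(1)$ in case (b).

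Put $z_0=1+\sqrt{2b\ln(2N^2T)}$, and draw each reward from its law conditioned on $[-z_0,z_0]$. A Gaussian reward leaves this interval with probability at most $1/(N^2T)$. The modified system can therefore be coupled to agree with the original for $T$ slots with probability at least $1-1/N$. We work with the modified system.

Let $P_w$ be the transition matrix of an agent whose utility is $w\in[0,1]$. On $[-z_0,z_0]$, the ratio of the Gaussian densities with means $w$ and $0$ has logarithm at most $w(z_0+1)/b$ in absolute value. The same is then true of the normalizing constants. Hence, entrywise,
\begin{equation}
\label{eq:lr}
L^{-w}P_0\le P_w\le L^wP_0,\qquad \ln L\triangleq2(z_0+1)/b=O\big(\sqrt{\ln(NT)}\big).
\end{equation}
Choose $c$ so that the hypothesis of (a) gives $L^{2S}\le N^{1/8}$ and that of (b) gives $L^{2^{S+1}}\le N^{1/8}$. The second hypothesis implies the first, and both imply $\ln T\le c^2\ln^2N$.

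Restrict $Q$ to a closed irreducible class of $P_0$. By \eqref{eq:lr} it is closed for every $P_w$. Let $\pi$ be its stationary law under $P_0$, and draw the initial states independently from $\pi$. It suffices to prove the bounds on average over this draw. Let $Q_m$ be the set of states that use resource $m$, and call $m$ \emph{rare} if $\pi(Q_m)<N^{-1/4}$.

If $m$ is rare, Lemma~\ref{lem:avg} shows that each agent uses it in an expected fraction $O(N^{-1/8})$ of the slots. Thus $\bar\chi_m=o(1)$. By Markov's inequality, the load of $m$ exceeds $N/2$ in an expected fraction $o(1)$ of the slots. In every other slot, some resource $k\ne m$ has load at least $N/(2M)$, so $\chi_k^t\le2M/N$. This proves (a) when a rare resource exists.

Suppose that no resource is rare. Consider a capped system in which each utility $w$ is replaced by $\min\{w,N^{-1/2}\}$. Its transition probabilities are within a factor $L'=L^{1/\sqrt N}$ of $P_0$. Since $S\le c\sqrt{\ln N}$ and $L\le N$, we have $(L')^{2^{S+1}}\le2$ for large $N$. By Lemma~\ref{lem:crowd}, the probability that some resource has fewer than $\sqrt N$ users in one of the first $T$ slots is at most
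\[
MT\,2^{\sqrt N}\exp(-N^{3/4}/4)=o(1).
\]
Until this happens the cap has no effect, so the same bound holds without the cap. Hence $\bar\chi_m=o(1)$ for every $m$, which completes (a).

For (b), we already know that $\bar\chi_m=o(1)$ when $m$ is rare. If $m$ is not rare, apply Lemma~\ref{lem:crowd} with $L$ itself. Resource $m$ has at least $\sqrt N$ users in all $T$ slots, except with probability $T2^{\sqrt N}\exp(-N^{5/8}/2)=o(1)$. Again $\bar\chi_m=o(1)$.
\end{proof}

In the next three lemmas, $P$ is an irreducible stochastic matrix on a set $Q$ of at most $S$ states, $\pi$ is its stationary law, and $L\ge1$. A process $(q_t)$ is \emph{$L$-controlled} if $q_1\sim\pi$ and, given the past, $q_{t+1}=y$ has probability between $P(q_t,y)/L$ and $LP(q_t,y)$ for every $y$. The first lemma is a finite-horizon form of a known perturbation bound \cite{hc,ocinneide}.

\begin{lemma}
\label{lem:avg}
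An $L$-controlled process satisfies $\frac1T\sum_{t\le T}\Prb(q_t\in C)\le eL^{2S}\pi(C)$ for all $C\subseteq Q$.
\end{lemma}

\begin{proof}
Let $\tau$ be an independent geometric time on $\{1,2,\dots\}$ with mean $T$. Let $\rho$ be the law of $q_\tau$, and let $\bar P(x,y)=\Prb(q_{\tau+1}=y\mid q_\tau=x)$. Then $\bar P$ is within a factor $L$ of $P$, and $\rho=\frac1T\pi+(1-\frac1T)\rho\bar P$.

Thus $\rho$ and $\pi$ are stationary for the positive matrices $\frac1T\mathbf 1\pi+(1-\frac1T)\bar P$ and $\frac1T\mathbf 1\pi+(1-\frac1T)P$, which are within a factor $L$ of each other. The Markov chain tree theorem, stated in the appendix, gives $\rho\le L^{2S}\pi$. Finally, $\Prb(\tau=t)\ge1/(eT)$ for $t\le T$.
\end{proof}

Time averages do not show that a resource stays crowded, because the agents might visit it in synchronized bursts. We need a bound that holds in every slot. Its proof propagates a convex profile, in the manner of Lov\'asz and Simonovits \cite{ls}.

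\begin{lemma}
\label{lem:point}
An $L$-controlled process satisfies $\Prb(q_t\in C)\ge L^{-2^{S+1}}\pi(C)$ for all $t$ and all $C\subseteq Q$.
\end{lemma}

\begin{proof}
Let $0=s_0<\dots<s_I=1$ be the values that $\pi$ takes on subsets of $Q$, so $I<2^S$. Let $\phi$ be the piecewise linear function with $\phi(0)=0$ and $\phi(1)=1$ whose slope is multiplied by $L^2$ at each interior point $s_i$. It is convex, and $L^{-2I}s\le\phi(s)\le s$.

We prove by induction that $\Prb(q_t\in C)\ge\phi(\pi(C))$ for all $C$. This holds for $t=1$, and it always holds for $C=\emptyset$ and $C=Q$. Fix any other set $C$ and put
\[
s=\pi(C),\qquad g_0(x)=P(x,C),\qquad g(x)=\Prb(q_{t+1}\in C\mid q_t=x).
\]
Then $g\ge g_0/L$ and $1-g\le L(1-g_0)$.

Choose a level $\theta^*\in[0,1]$ and weights $w(x)\in[0,1]$ such that $w=1$ where $g>\theta^*$, $w=0$ where $g<\theta^*$, and $\E_\pi w=s$. Stationarity gives $\E_\pi g_0=s$, so
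\[
\Phi\triangleq\E_\pi[(1-w)g_0]=\E_\pi[w(1-g_0)].
\]
By considering $\theta<\theta^*$ and $\theta>\theta^*$ separately, we get
\begin{align*}
\int_0^1\big(\pi(g>\theta)-s\big)_+\,d\theta&=\E_\pi[(1-w)g]\ge\Phi/L,\\
\int_0^1\big(s-\pi(g>\theta)\big)_+\,d\theta&=\E_\pi[w(1-g)]\le L\Phi .
\end{align*}
If $\alpha$ is the left slope of $\phi$ at $s$, convexity gives $\phi(x)\ge\phi(s)+L^2\alpha(x-s)_+-\alpha(s-x)_+$. By the induction hypothesis,
\[
\Prb(q_{t+1}\in C)=\int_0^1\Prb(g(q_t)>\theta)\,d\theta\ge\int_0^1\phi(\pi(g>\theta))\,d\theta\ge\phi(s)+L^2\alpha\frac\Phi L-\alpha L\Phi=\phi(s). \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:crowd}
Let $N$ processes start independently from $\pi$. Suppose that, given their joint past, they move independently and each is $L$-controlled. If $Z$ is the number of them in $C$ at time $t$, then
\[
\Prb(Z<\sqrt N)\le2^{\sqrt N}\exp\big(-\tfrac12NL^{-2^{S+1}}\pi(C)\big).
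\]
\end{lemma}

\begin{proof}
Let $h_t$ be the indicator of $C$. For $j<t$, let $h_j(x)$ be the minimum of $\sum_yk(y)h_{j+1}(y)$ over the probability vectors $k$ within a factor $L$ of $P(x,\cdot)$. The minimizers define an $L$-controlled chain, so $\E_\pi h_1\ge L^{-2^{S+1}}\pi(C)$ by Lemma~\ref{lem:point}.

By conditional independence, $\prod_n\big(1-h_j(q_j^n)/2\big)$ is a supermartingale in $j$. Its final value is $2^{-Z}$. Hence $\E2^{-Z}\le(1-\E_\pi h_1/2)^N$, and Markov's inequality gives the claim.
\end{proof}

The bound on time follows from the standard change of measure for bandits \cite{acfs}.

\begin{lemma}
\label{lem:time}
Let $N\ge\max\{M,4\}$ and $T\le bN$. For every algorithm, even a centralized one with unbounded memory, some instance with valuations in $\{u,1\}$ has $R(T)\ge(1-u)T/4$.
\end{lemma}

\begin{proof}
In instance $0$ all valuations equal $u$. Instance $n$ differs from it only in that $U_{n,1}=1$. Let $\psi_n^t=\mathbf 1(m_n^t=1)/\ell_n^t$, and let $\bar\psi_n\in[0,1]$ be its time average. In instance $n$ we have $R(T)\ge(1-u)T(1-\E_n\bar\psi_n)$.

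The relative entropy of the observations in instance $0$ with respect to instance $n$ is $\frac{(1-u)^2}{2b}\E_0\sum_t(\psi_n^t)^2$. Since $\sum_n\psi_n^t\le1$, these entropies sum to at most $T/(2b)$. Pinsker's and Jensen's inequalities give
\[
\frac1N\sum_n\E_n\bar\psi_n\le\frac1N+\sqrt{\frac T{4bN}}\le\frac34. \qedhere
\]
\end{proof}

\begin{coro}
\label{cor:tight}
Fix $0<\eps<(1-u)/4$. Suppose that for each $\Nb$ a rule guarantees $R(T)\le\eps T+C(\Nb)$ under Gaussian noise, for all $T$, all initial states and all instances satisfying \eqref{eq:assume}. Then $C(\Nb)=\Omega(\Nb)$. If $C(\Nb)$ is polynomially bounded, the rule has at least $\frac12\log_2\log\Nb-O(1)$ bits of memory. The least memory that achieves such a polynomial guarantee is therefore $\Theta(\log\log\Nb)$ bits.
\end{coro}

\begin{proof}
Take $N=\Nb$. Lemma~\ref{lem:time} with $T=\lfloor bN\rfloor$ gives the first claim. For $T=\lceil NC(N)\rceil$ the guarantee gives $R(T)\le(\eps+1/N)T$. Since $\ln(NT)=O(\ln N)$, Theorem~\ref{thm:mem}(a) forces $S=\Omega(\sqrt{\ln N})$. Theorem~\ref{thm:main} supplies the matching upper bound.
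\end{proof}

Finally, no fixed rule has sublinear regret on all instances. Under Gaussian noise the possible transitions of the joint finite chain do not depend on the valuations, and so neither do its recurrent classes. Take two instances with no common optimal allocation. Any recurrent state is suboptimal in one of them, and the chain started there returns to it with positive frequency.

\section{Conclusions}
\label{sec:conc}
Given a bound $\Nb$ on its size and one resource that all of its members can sense, a crowd can learn a near-optimal time-sharing allocation from any state, without identities or a common clock. For fixed remaining parameters this takes $O(\Nb\log^3\Nb)$ slots and $O(\log\log\Nb)$ bits per agent. Under Gaussian noise and for small $\eps$, the time is optimal up to logarithmic factors, and the memory is optimal up to a constant factor among rules that recover in polynomial time. We have not optimized the polynomial dependence on $M$, $1/\eps$ and $1/u$, whose degree is large. The leading constant of the memory remains open, as does the extension to unknown sharing laws.

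\begin{thebibliography}{99}
\bibitem{blk} T. Boyarski, A. Leshem, and V. Krishnamurthy, ``Distributed learning in congested environments with partial information,'' arXiv:2103.15901, 2021.
\bibitem{dijkstra} E. W. Dijkstra, ``Self-stabilizing systems in spite of distributed control,'' \emph{Commun. ACM}, vol. 17, 1974.
\bibitem{myp} J. R. Marden, H. P. Young, and L. Y. Pao, ``Achieving Pareto optimality through distributed learning,'' \emph{SIAM J. Control Optim.}, vol. 52, 2014.
\bibitem{got} I. Bistritz and A. Leshem, ``Distributed multi-player bandits: a Game of Thrones approach,'' in \emph{NeurIPS}, 2018.
\bibitem{mv} A. Magesh and V. V. Veeravalli, ``Decentralized heterogeneous multi-player multi-armed bandits with non-zero rewards on collisions,'' arXiv:1910.09089.
\bibitem{sic} E. Boursier and V. Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{NeurIPS}, 2019.
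\bibitem{hct} W. Huang, R. Combes, and C. Trinh, ``Towards optimal algorithms for multi-player bandits without collision sensing information,'' in \emph{COLT}, 2022.
\bibitem{survey} E. Boursier and V. Perchet, ``A survey on multi-player bandits,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
\bibitem{rbp} H. Richard, E. Boursier, and V. Perchet, ``Constant or logarithmic regret in asynchronous multiplayer bandits with limited communication,'' in \emph{AISTATS}, 2024.
\bibitem{zmcy} R. Zhang, H. Miyamoto, R. Combes, and S. Yang, ``An efficient synchronization scheme for distributed bandits,'' arXiv:2611.09806, 2026.
\bibitem{ck} A. Cornejo and F. Kuhn, ``Deploying wireless networks with beeps,'' in \emph{DISC}, 2010.
\bibitem{gn} S. Gilbert and C. Newport, ``The computational power of beeps,'' in \emph{DISC}, 2015.
\bibitem{fks} M. Feldmann, A. Khazraei, and C. Scheideler, ``Time- and space-optimal discrete clock synchronization in the beeping model,'' in \emph{SPAA}, 2020.
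\bibitem{morris} R. Morris, ``Counting large numbers of events in small registers,'' \emph{Commun. ACM}, vol. 21, 1978.
\bibitem{prodinger} H. Prodinger, ``How to select a loser,'' \emph{Discrete Math.}, vol. 120, 1993.
\bibitem{cuturi} M. Cuturi, ``Sinkhorn distances: Lightspeed computation of optimal transport,'' in \emph{NeurIPS}, 2013.
\bibitem{hc} M. E. Hellman and T. M. Cover, ``Learning with finite memory,'' \emph{Ann. Math. Statist.}, vol. 41, 1970.
\bibitem{aaegr} D. Alistarh, J. Aspnes, D. Eisenstat, R. Gelashvili, and R. L. Rivest, ``Time-space trade-offs in population protocols,'' in \emph{SODA}, 2017.
\bibitem{ocinneide} C. A. O'Cinneide, ``Entrywise perturbation theory and error analysis for Markov chains,'' \emph{Numer. Math.}, vol. 65, 1993.
\bibitem{ls} L. Lov\'asz and M. Simonovits, ``The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume,'' in \emph{FOCS}, 1990.
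\bibitem{acfs} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol. 32, 2002.
\bibitem{mcd} C. McDiarmid, ``Concentration,'' in \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}, Springer, 1998.
\bibitem{at} V. Anantharam and P. Tsoucas, ``A proof of the Markov chain tree theorem,'' \emph{Statist. Probab. Lett.}, vol. 8, 1989.
\end{thebibliography}

\appendix
\subsection{Standard tools}
We use the following facts; see \cite{mcd} for the first two and \cite{at} for the third.
\begin{itemize}
\item \emph{Hoeffding--Azuma.} A sum of $k$ martingale differences, each conditionally confined to an interval of length $a$, exceeds $x$ in absolute value with probability at most $2\exp(-2x^2/(ka^2))$.
\item \emph{Bernstein.} A binomial variable with mean at most $y$ deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/(2y+2x/3))$.
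\item \emph{Markov chain tree theorem.} In a finite irreducible chain, the stationary probability of $x$ is proportional to the sum, over the spanning trees directed toward $x$, of the product of the transition probabilities on the edges of the tree.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:sense}}
The initial state contains the tick bits and fair bits of slots $0$ and $1$, which are arbitrary. All later bits are fresh. We define $\mathcal E$ by three requirements and then derive (a)--(d).

{\bf Regular clocks.}
We require that, in every interval of $x$ units within the window, every agent completes between $xB-B/8$ and $xB+B/8$ probes. Apart from at most two initial ticks, this count is binomial with mean at most $JB$. By Bernstein's inequality, the requirement fails with probability at most $2\Nb T_0^2\exp(-B/(300J))$. It implies (a).

{\bf Few overlapping probes.}
Call a tick at $t$ \emph{clean} if $t\ge5$ and there is no other tick, of any agent, in $[t-3,t+3]$. We require that among any $B$ consecutive ticks of an agent in the window, at most $\eta B/z^2$ are not clean.

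Fix the agent and the ordinal number of the first of these ticks. Set aside the at most five ticks with $t\le4$. Mark a tick if the gap to the agent's previous or next tick is at most 6. The fresh gaps are independent, each is this short with probability at most $6p$, and each marks at most two ticks. Given the agent's own ticks, the intervals $[t-3,t+3]$ around its unmarked ticks are disjoint. They contain ticks of other agents independently, each with probability at most $7\Nb p$.

We have $12p(B+1)+7\Nb pB\le\eta B/(4z^2)$. Two applications of Hoeffding's inequality therefore bound the failure probability for this run of ticks by $4\exp(-c_1\eta^2B/z^4)$, where $c_1>0$ is an absolute constant.

{\bf Accurate averages.}
Condition on all the ticks. Let $\mathcal F_t$ be generated by the ticks, the initial states, and the remaining randomness of the slots up to $t$.

Consider a clean tick of agent $n$ at $t$. No probe ends in slots $t-2$, $t-1$ or $t$. Hence all modes are the same in slots $t$ and $t+1$, and they are $\mathcal F_{t-2}$-measurable. All other agents follow their default behavior in these two slots. The fair bits of slots $t-1$, $t$ and $t+1$ are independent of $\mathcal F_{t-2}$.

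Let $w$ and $w'$ be the utilities of agent $n$ in slots $t$ and $t+1$, and put
\[
f_t=\E[w\mid\mathcal F_{t-2}],\qquad g_t=\E[ww'\mid\mathcal F_{t-2}].
\]
Clipping changes the mean of a reward by at most $\E(|\nu|-z+1)_+\le b/(4(z-1))\le\eta$. The two noise terms are independent of each other and of $(w,w')$. So the conditional means of $\tilde r^t$ and $\tilde r^t\tilde r^{t+1}$ are within $\eta$ of $f_t$ and within $3\eta$ of $g_t$, respectively.

We require that, over the clean ticks among any $B$ consecutive ticks of an agent in the window, the sums of $\tilde r^t$ and of $\tilde r^t\tilde r^{t+1}$ are within $\eta B$ of the sums of their conditional means. Clean ticks are at least four slots apart, so the deviations are sums of martingale differences. For a given run of ticks the requirement fails with probability at most $4\exp(-\eta^2B/(2z^4))$.

There are at most $\Nb(T_0+1)$ runs. Also, $\ln(\Nb T_0F)\le O(\ln(\Nb Jz/\eta))+\ln C_0$. For a large absolute constant $C_0$, a union bound shows that all three requirements hold with probability at least $1-1/F$.

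{\bf Consequences for a complete block.}
Let $\bar f$ and $\bar g$ be the averages of $f_t$ and $g_t$ over the clean ticks of the block. Ticks that are not clean contribute at most $\eta$ to $X$ or $Y$ in absolute value. Normalizing by the number of clean ticks instead of $B$ costs at most another $\eta$. Adding the clipping and sampling errors gives, on $\mathcal E$,
\begin{equation}
\label{eq:XY}
|X-\bar f|\le4\eta,\qquad|Y-\bar g|\le6\eta .
\end{equation}

In case (b), $\bar f=U_{n,m}$ and $\bar g=U_{n,m}^2$. If $m=1$, then \eqref{eq:XY} gives $X\ge u-4\eta\ge3u/4$ and $Y\le X^2+14\eta$. In case (c), $\bar f\le U_{n,m}/2$. This proves (b) and (c).

For (d), let $k$ be the blinking agent. Fix a clean tick $t$ and condition on $\mathcal F_{t-2}$. Given the vector $\zeta^t$ of all the fair bits of slot $t$, the utilities $w$ and $w'$ are the same function of $\zeta^{t-1}$ and of $\zeta^{t+1}$, respectively. They are therefore conditionally i.i.d., and
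\[
g_t=f_t^2+\mathrm{Var}\big(\E[w\mid\zeta^t]\big)\ge f_t^2+\mathrm{Var}\big(\E[w\mid\zeta_k^t]\big).
\]
Let $Z$ be the number of agents other than $n$ and $k$ on resource 1 in slot $t$. It is independent of the bits of $k$. Agent $k$ is absent if $\zeta_k^t=0$, and is present with probability $\frac12$ if $\zeta_k^t=1$. Since $U_{n,1}\le1$,
\[
\E[w\mid\zeta_k^t=0]-\E[w\mid\zeta_k^t=1]=\frac12\,\E\frac{U_{n,1}}{(1+Z)(2+Z)}\ge\frac14\,\E\Big[\Big(\frac{U_{n,1}}{1+Z}\Big)^2\Big]\ge\frac{f_t^2}4 .
\]
Thus $g_t\ge f_t^2+f_t^4/64$, and Jensen's inequality gives $\bar g\ge\bar f^2+\bar f^4/64$.

If $X<3u/4$, the block is not quiet. Otherwise $\bar f\ge u/2$, and \eqref{eq:XY} gives $X^2\le\bar f^2+9\eta$. Hence
\[
Y-X^2\ge2^{-10}u^4-15\eta\ge17\eta ,
\]
and again the block is not quiet. \qed

\end{document}
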